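# *Multi-Prize Tickets at Additive Depth*: Approximating a Depth-ℓ Network by Pruning a Random Binary Network of Depth ℓ + r

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffenderfer & Kailkhura (2021) proved that a ReLU network of depth $\ell$ and width $n$ with bounded weights can be $\varepsilon$-approximated by pruning a random binary network of depth $2\ell$. Their width is at least of order $\ell n^{3/2}/\varepsilon$. Sreenivasan et al. (2022) made the width nearly linear, at the price of multiplying the depth by $\log(n\ell/\varepsilon)$. We prove that the cost in depth can be made additive:

*For every $r\ge1$, a random binary network of depth $\ell+r$ and width $O\big(\sqrt n\,\varepsilon^{-1/r}+n\log\frac{n(\ell+r)}{\varepsilon\delta}\big)$ contains, with probability at least $1-\delta$, an $\varepsilon$-approximation of every such target.*

Nearly linear width therefore needs only $\lceil2\log_n(1/\varepsilon)\rceil$ extra layers, whatever the depth of the target. If only the spectral norms of the target are bounded, $2\ell-1$ replaces $\ell$, which improves both the depth and the width of Sreenivasan et al. We also show that depth $D$ requires width $\Omega(\sqrt n\,\varepsilon^{-1/(D-1)}+n)$, even when the signs may be chosen freely.

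## 1 Introduction

Pruning and binarization are two standard ways to make a neural network cheaper. Following the lottery ticket hypothesis of Frankle & Carbin (2019), experiments showed that pruning can even replace weight training (Ramanujan et al., 2020). For real-valued random weights, the theory of this effect is well developed. A logarithmic factor in width suffices (Pensia et al., 2020), and so does one extra layer (Burkholz, 2022). Appendix D reviews this work and credits the techniques we borrow.

The picture is less favorable for binary weights. Diffenderfer & Kailkhura (2021) introduced *multi-prize tickets* (MPTs), which are accurate, untrained subnetworks with binary weights. Their existence theorem builds each target weight in unary, so the width is proportional to $1/\varepsilon$. Sreenivasan et al. (2022) use binary expansions instead, and generate the powers of two with $\Theta(\log(n\ell/\varepsilon))$ layers in front of *every* target layer. Later results on quantized tickets keep the depth small by giving each random weight logarithmically many bits (Kumar & Natale, 2026).

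Both binary constructions rebuild their precision at each layer. We show that this is unnecessary:

> **Additive-depth tickets.** *A pruned random binary network can create all the precision it needs in its first few layers, and then preserve that precision while spending one layer on each target layer.*

**Contributions.** First, we prove a trade-off between the width and the number $r$ of extra layers, under the weight bounds of Diffenderfer & Kailkhura and without their sparsity assumption. One random network and one gain term serve all targets. Next, we extend the result to the larger class considered by Sreenivasan et al. Finally, we prove lower bounds that hold for all signs and gain terms.

**Results.** Table 1 compares the bounds. A target is *normalized* if its weight matrices have spectral norm at most 1. It is *flat* if, in addition, all weights after the first layer have magnitude at most $1/\sqrt n$. The formal theorem of Diffenderfer & Kailkhura assumes flatness.

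| Result | Targets | Depth | Order of width |
|---|---|---|---|
| Diffenderfer & Kailkhura | flat, $s$-sparse rows | $2\ell$ | $\ell(ns)^{3/2}/\varepsilon+ns\log(ns\ell/\delta)$ |
| Sreenivasan et al. | normalized | $\Theta(\ell\log(n\ell/\varepsilon))$ | $n\kappa^2$ |
| **Theorem 1** | flat | $\ell+1$ | $\sqrt n/\varepsilon+n\kappa$ |
| **Theorem 1** | flat | $2\ell$ | $\sqrt n\,\varepsilon^{-1/\ell}+n\kappa$ |
| **Theorem 1** | flat | $\ell+\lceil2\log_n(1/\varepsilon)\rceil$ | $n\kappa$ |
| **Corollary 1** | normalized | $2\ell$ | $\sqrt{n\log n}/\varepsilon+n\kappa$ |
| **Corollary 1** | normalized | $2\ell-1+\lceil2\log_n(1/\varepsilon)\rceil$ | $n\kappa$ |

Table 1: Guarantees for pruning random binary networks. Here $n\ge2$, the input dimension is $O(n)$, and $\kappa=\log(n\ell/(\varepsilon\delta))$.

## 2 Additive-Depth Tickets: Theory and Construction

We write $\sigma$ for the ReLU, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. A target is
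$$F(x)=W^{(\ell)}\sigma\big(W^{(\ell-1)}\cdots\sigma(W^{(1)}x)\big),$$
with $W^{(1)}\in\mathbb R^{n\times d}$ and $W^{(i)}\in\mathbb R^{n\times n}$ for $i\ge2$. Narrower layers and scalar outputs are obtained by padding with zeros. Put $N=\max\{n,d\}$.

A *random binary network* of depth $D$ has matrices $B^{(1)},\dots,B^{(D)}$ of independent uniform signs. A *ticket* is a function
$$G(x)=\alpha\,T^{(D)}\sigma\big(T^{(D-1)}\cdots\sigma(T^{(1)}x)\big),\qquad T^{(i)}=M^{(i)}\odot B^{(i)},\tag{1}$$
where the $M^{(i)}$ are 0/1 masks and $\alpha$ is a gain term. By homogeneity, one positive gain is equivalent to one positive gain per layer. We say that $G$ *$\varepsilon$-approximates* $F$ if $\|G(x)-F(x)\|\le\varepsilon$ whenever $\|x\|\le1$.

### 2.1 Proving That Additive Depth Suffices

Our main question is this: *how wide must a random binary network be if it has only $r$ more layers than its target?*

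**Theorem 1** (Informal statement of Theorem 3). *Let $d=O(n)$, $r\ge1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a random binary network of depth $\ell+r$ and width*
$$O\Big(\sqrt n\,\varepsilon^{-1/r}+n\log\frac{n(\ell+r)}{\varepsilon\delta}\Big)$$
*contains an $\varepsilon$-approximation of every flat target of depth $\ell$ and width $n$.*

*Sketch of Proof.* Let $k$ be the width. We prune the first $r$ layers so that each neuron of layer $r+1$ can compute $\langle w,x\rangle$ exactly for any integer vector $w$ of norm up to $\sqrt n\,(ck/\sqrt n)^r$, or up to the largest norm we need (Lemmas 2 and 3).

From then on, each target neuron is stored as $2m$ approximate copies at full scale and two at each of the scales $2^{-1},\dots,2^{-m}$, where $m$ is logarithmic. Subset sums of these copies supply $m$-bit weights, so one layer can compute all copies of the next target layer.

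The difficulty is that the copies are not exactly proportional, and their disagreement could grow exponentially with depth. We use the freedom in the choice of subsets to find a mask that multiplies the signal by $\Theta(m\sqrt n)$ and the disagreement by only $O(\sqrt{mn})$ (Lemma 4). Relative to the signal, the disagreement contracts at every layer. Appendix A gives the full proof. ∎

At the original depth $2\ell$, the term $\ell n^{3/2}/\varepsilon$ becomes $\sqrt n\,\varepsilon^{-1/\ell}$. Theorem 3 also covers large $d$. In particular, a fixed target with $s$-sparse rows reads at most $ns$ inputs, so our width never exceeds the original bound by more than a constant factor. One architectural difference is that all of our hidden layers are wider than the target, whereas the original construction widens every second layer.

### 2.2 Removing the Bound on Individual Weights

Any normalized layer can be written as two nearly flat layers. This gives the following result, proved in Appendix B.

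**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $r\ge1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a random binary network of depth $2\ell-1+r$ and hidden widths at least*
$$C\Big(\sqrt N\big(\sqrt{\log 2n}/\varepsilon\big)^{1/r}+N\log\frac{N(\ell+r)}{\varepsilon\delta}\Big)$$
*contains an $\varepsilon$-approximation of every normalized target of depth $\ell$ and width $n$.*

The rows of Table 1 with width $n\kappa$ follow by taking $r=\lceil2\log_n(1/\varepsilon)\rceil$, for which $\varepsilon^{-1/r}\le\sqrt n$.

## 3 Optimality Results

### 3.1 How narrow can a binary ticket be?

**Theorem 2.** *Let $D\ge2$ and $0<\varepsilon\le1/8$. Consider networks of the form (1) with hidden widths at most $k$, arbitrary matrices $T^{(i)}$ over $\{-1,0,1\}$, and arbitrary $\alpha\in\mathbb R$.*

*(a) Let $n$ be a power of 4, $d=n+1$ and $\ell\ge1$. If every flat target with $n$ outputs is $\varepsilon$-approximated by such a network, then*
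$$k\ge\max\Big\{\frac n2,\ \frac{\sqrt n}{16}\,\varepsilon^{-1/(D-1)}\Big\}.$$

*(b) Let $d,\ell\ge2$. If every flat target with one output is $\varepsilon$-approximated by such a network, then $k^{D-2}\ge1/(16\varepsilon)$.*

The proof is in Appendix C. By (a), Theorem 1 is optimal up to its logarithmic factor when $\ell=1$, and for every $\ell$ when $\varepsilon\ge n^{-r/2}$. By (b), the exponent $1/r$ is also exact for $\ell=2$. Part (a) further shows that width polynomial in $n$ forces depth $\Omega(\log_n(1/\varepsilon))$.

### 3.2 What happens when only the accuracy varies?

For deep targets and very small $\varepsilon$, a gap remains between the exponents $1/(D-\ell)$ and $1/(D-2)$. If the constants may depend arbitrarily on the architecture, our theorem and a recent preprint of Brunck et al. (2026) nearly close it. No other result of ours uses that preprint.

**Corollary 2.** *Fix $d,n,\ell,\delta$ and $D\ge4$. As $\varepsilon\to0$, a random binary network of depth $D$ and width $O(\varepsilon^{-1/(D-3)})$ contains, with probability at least $1-\delta$, an $\varepsilon$-approximation of every normalized target with one output.*

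The proof is in Appendix B.

**Key Takeaways.** Nearly linear width is possible at depth $\ell+O(\lceil\log_n(1/\varepsilon)\rceil)$, and the second term cannot be dropped. For a fixed target architecture with $d,\ell\ge2$, the optimal exponent of $1/\varepsilon$ at depth $D\ge4$ lies between $1/(D-2)$ and $1/(D-3)$.

## 4 Discussion and Implications

**Algorithmic.** Given the target, the masks are obtained by linear programming and randomized rounding. Those of the first $r$ layers do not depend on the target. We do not address how to find tickets from data.

**Theoretical.** When $1/\varepsilon$ is polynomial in $n$, flat targets need a logarithmic factor in width and a constant number of extra layers. Guarantees of this type were previously proved for weights with many bits. We leave two questions open. Is depth $\ell+r$ with nearly linear width possible for all normalized targets? Can the exponent in Corollary 2 be reached with polynomial dependence on $n$ and $\ell$?

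**Practical.** The results concern binary weights with real activations, as does the original existence theorem. Our constants are large and have not been optimized, so the bounds describe scaling and not usable network sizes.

## A Existence of Binary Subnetworks at Depth ℓ + r

We begin with a norm estimate that controls both the random weights and our random choices of masks.

**Lemma 1.** *Let $E$ be a random matrix with at most $h$ rows and at most $h$ columns. Suppose that one of the following holds.*

*(a) The entries are independent, centered and lie in $[-1,1]$.*

*(b) The entries are partitioned into independent groups. Each group has the form $s-\mathbb Es$, where $s$ is uniform among the sign vectors of a given length and sum.*

*Then $P(\|E\|>10\sqrt h)\le e^{-h}$.*

*Proof.* We first show that $\mathbb E\exp\langle V,E\rangle\le\exp(\|V\|_F^2)$ for every matrix $V$. In case (a), this follows from Hoeffding's lemma.

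In case (b), it suffices to treat one group $s\in\{\pm1\}^K$. Given $s_1,\dots,s_i$, the remaining signs are exchangeable and have a known sum. The Doob martingale of $s$ therefore gives
$$s-\mathbb Es=\sum_{i<K}\big(s_i-\mathbb E[s_i\mid s_1,\dots,s_{i-1}]\big)f_i,\qquad f_i=e_i-\frac1{K-i}\sum_{j>i}e_j.$$
The $f_i$ are pairwise orthogonal and satisfy $\|f_i\|^2\le2$. Hoeffding's lemma, applied conditionally, and Bessel's inequality yield
$$\mathbb E\exp\langle v,s-\mathbb Es\rangle\le\exp\Big(\tfrac12\sum_i\langle v,f_i\rangle^2\Big)\le\exp(\|v\|^2).$$

In both cases, it follows that $P(u^\top Ev>5\sqrt h)\le e^{-25h/4}$ for unit vectors $u,v$. The two unit spheres have $1/4$-nets of size at most $9^h$, and $\|E\|$ is at most twice the maximum of $u^\top Ev$ over these nets (Vershynin, 2018, Sections 4.2 and 4.4). The union bound gives $9^{2h}e^{-25h/4}\le e^{-h}$. ∎

The next two lemmas create the precision. A *lazy sign* is half the difference of two independent uniform signs. It equals $0$ with probability $1/2$ and each of $\pm1$ with probability $1/4$.

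**Lemma 2.** *There is an absolute integer constant $C_0\ge200$ with the following property. Let $p,L\ge1$ and $J\ge C_0(p+L)$ be integers. For $j\in[J]$, let $u_j=\xi_jv_j\in\mathbb R^p$, where the $\xi_j$ and all coordinates of the $v_j$ are independent lazy signs. With probability at least $1-e^{-L}$, every $w\in\mathbb R^p$ with $\|w\|\le J/200$ lies within distance $p/2$ of a subset sum of the $u_j$.*

*Proof.* For a unit vector $\theta$, the variable $\langle\theta,v_j\rangle$ is a weighted sum of independent signs. Its second moment is $1/2$ and its fourth moment is at most $3/4$. The Paley–Zygmund inequality gives $P(|\langle\theta,v_j\rangle|\ge1/2)\ge1/12$. Hence $P(\langle\theta,u_j\rangle\ge1/2)\ge1/48$.

Half-spaces in $\mathbb R^p$ have VC dimension $p+1$. By the theorem of Vapnik & Chervonenkis (1971), if $C_0$ is large enough, then with probability at least $1-e^{-L}$ the fraction of the $u_j$ in every half-space is within $1/100$ of its probability. On this event, every unit vector $\theta$ satisfies
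$$\sum_j\sigma(\langle\theta,u_j\rangle)\ge\frac J2\Big(\frac1{48}-\frac1{100}\Big)\ge\frac J{200}.$$
The left side is the support function of the convex set $\{\sum_jt_ju_j:t\in[0,1]^J\}$. This set therefore contains $w$.

Take a vertex $t$ of the polytope $\{t\in[0,1]^J:\sum_jt_ju_j=w\}$. It has at most $p$ fractional coordinates. Round them independently to $0$ or $1$, preserving their means. Since $\|u_j\|^2\le p$, the expected squared error is at most $p^2/4$. Some outcome has error at most $p/2$. ∎

Once the earlier layers have been masked, we say that a neuron has *reach* $\rho$ if, for every integer vector $w$ with $\|w\|\le\rho$, some mask of its incoming edges makes its pre-activation equal to $\langle w,x\rangle$ for all $x$.

**Lemma 3.** *Let $N,Q$ be powers of two and let $r,L,h\ge1$ be integers. There is an integer*
$$k_0=O\big(\sqrt N\,Q^{1/r}+N(L+\log(NQ))\big)$$
*with the following property. Consider a random binary network with $N$ inputs, $k_0$ neurons in each of layers $1,\dots,r$, and at most $h$ neurons in layer $r+1$. With probability at least $1-6N(rk_0+h)e^{-L}$, the first $r$ layers can be masked so that every neuron of layer $r+1$ has reach $Q\sqrt N$.*

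*Proof.* Let $g$ be the least power of two with $g\ge Q^{1/r}$. Repeatedly halving $[N]$ produces $2N-1$ dyadic intervals. Assign $J=\lceil200g\sqrt N\rceil+C_0(N+L)$ indices to $[N]$, and $C_0(|I|+L)$ new indices to each other dyadic interval $I$. The total number of indices is $J'\le J+C_0N(\log_2N+2L)$. Set
$$k_0=2J'+2N(\log_2Q+2L).$$
In each of the first $r$ layers, reserve in advance one pair of neurons for every index. Split the other neurons into $2N$ groups, each with $\log_2Q$ *digit* neurons and $2L$ *carry* neurons.

*The first layer.* Suppose index $j$ belongs to $I$, and its pair has weight vectors $b,b'$. In both neurons, keep exactly the coordinates in $I$ at which $b$ and $b'$ differ. The pair then outputs $\sigma(\pm\langle v_j,x\rangle)$, where $v_j$ equals $(b-b')/2$ on $I$ and zero elsewhere.

*The good event.* Fix a neuron in one of layers $2,\dots,r+1$. Let $\xi_j$ be half the difference of its two weights from pair $j$. These are independent lazy signs, independent of the $v_j$. We require two things:

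- The conclusion of Lemma 2 holds for the vectors $\xi_jv_j$ of each dyadic interval.
- In each group, both signs occur on the edges from the carry neurons.

The failure probability is at most $2Ne^{-L}+4N\cdot4^{-L}\le6Ne^{-L}$. By a union bound, we may assume that both requirements hold for all these neurons.

*Exact subset sums.* For each such neuron, we claim that
$$\text{every }w\in\mathbb Z^N\text{ with }\|w\|\le g\sqrt N\text{ is a subset sum of the }\xi_jv_j.\tag{2}$$
Process the intervals from largest to smallest, subtracting a subset sum from the residual each time. Since $\|w\|\le J/200$, the interval $[N]$ leaves a residual of norm at most $N/2$. When we come to any other interval $I$, its parent has left a residual whose restriction to $I$ has norm at most $|I|\le C_0(|I|+L)/200$. The vectors of $I$ reduce this norm to at most $|I|/2$ and do not change the other coordinates. After the singletons, each coordinate is an integer of magnitude at most $1/2$, and hence zero. This proves (2).

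If $\xi_j\ne0$, keeping both edges from a pair with outputs $\sigma(\pm t)$ contributes $\xi_j(\sigma(t)-\sigma(-t))=\xi_jt$. By (2), every neuron of layer 2 has reach $g\sqrt N$.

*Amplification.* We show by induction that layer $t$ has reach $\min\{g^{t-1},Q\}\sqrt N$ for $2\le t\le r+1$. Suppose this holds for some $t\le r$, and put $q=\min\{g^{t-1},Q\}$. Mask layer $t$ as follows.

- Pair $j$ outputs $\sigma(\pm q\langle v_j,x\rangle)$.
- Each group is assigned one of the $2N$ functions $\sigma(\pm x_i)$. Its digit neurons output this function times $1,2,4,\dots,q/2$, with any surplus neurons unused. Its carry neurons output this function times $q$.

All of these use integer vectors of norm at most $q\sqrt N$, so the masks exist.

Now fix a neuron of layer $t+1$. For any signs, the subset sums of $\pm1,\pm2,\dots,\pm q/2$ form an interval of $q$ consecutive integers containing $0$. The carry neurons can add $0$, $q$ or $-q$. The neuron can therefore put any integer coefficient in $[-q,q]$ on each $\sigma(\pm x_i)$.

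Given $w\in\mathbb Z^N$ with $\|w\|\le gq\sqrt N$, round the coordinates of $w/q$ toward zero to write $w=qw'+w''$. Then $\|w'\|\le g\sqrt N$ and $\|w''\|_\infty<q$. The pairs supply $q\langle w',x\rangle$ by (2), and the groups supply $\langle w'',x\rangle$. This completes the induction, and $g^r\ge Q$ gives the lemma. ∎

We next show how one layer preserves the precision. For an integer $m\ge4$, put $h=4mn$ and
$$a=(\underbrace{1,\dots,1}_{2m},2^{-1},2^{-1},\dots,2^{-m},2^{-m})^\top,\qquad A=a\otimes I_n\in\mathbb R^{h\times n}.$$
Thus $Ay$ lists the scaled copies of $y$. Let $U\in\mathbb R^{n\times h}$ average the $2m$ full-scale blocks. Then
$$UA=I_n,\qquad\|U\|=\frac1{\sqrt{2m}},\qquad\|A\|\le\sqrt{2m+1},\qquad\sigma(Ay)=A\sigma(y).\tag{3}$$

Call a sign matrix $B\in\{\pm1\}^{h'\times h}$ with $h'\le h$ *regular* if $\|B\|\le10\sqrt h$ and $\|BA\|_{\max}\le m/2$. Since $\|a\|^2\le3m$, Lemma 1 and Hoeffding's inequality show that a uniform sign matrix fails to be regular with probability at most
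$$e^{-h}+2hn\,e^{-m/24}.\tag{4}$$

**Lemma 4.** *Let $B$ be regular and let $X\in\mathbb R^{h'\times n}$ satisfy $\|X\|_{\max}\le m/2$. There is a mask $M$ such that $T=M\odot B$ satisfies, for all $z\in\mathbb R^h$ and $y\in\mathbb R^n$,*
$$\|Tz-XUz\|\le2^{-m}n\sqrt m\,\|Uz\|+42\sqrt h\,\|z-Ay\|.$$

*Proof.* For any sign matrix $S$, the matrix $T=(B+S)/2$ is a masked version of $B$: it keeps the entries on which $S$ and $B$ agree. Put $Y=2X-BA$, so that $\|Y\|_{\max}\le3m/2$ and $TA-X=(SA-Y)/2$.

Each entry of $SA$ depends on its own $4m$ entries of $S$. We choose these independently for each entry of $Y$, as follows. Let $t_m$ be a multiple of $2^{1-m}$ nearest to that entry of $Y$. For $b=m,\dots,1$, draw a fresh uniform sign $s_b$ and set
$$s_b'=\begin{cases}s_b&\text{if }2^{b-1}t_b\text{ is odd},\\-s_b&\text{if }2^{b-1}t_b\text{ is even},\end{cases}\qquad t_{b-1}=t_b-2^{-b}(s_b+s_b').$$
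Place $s_b,s_b'$ at the two positions of scale $2^{-b}$. Inductively $t_b\in2^{1-b}\mathbb Z$, so $t_0$ is an even integer. Moreover,
$$|t_0|\le\frac{3m}2+2^{-m}+\sum_{b=1}^m2^{1-b}\le2m.$$
Choose the $2m$ full-scale signs uniformly among those with sum $t_0$. The resulting entry of $SA$ is $t_m$. Thus every outcome satisfies $\|TA-X\|_{\max}\le2^{-m-1}$, and hence
$$\|TA-X\|\le2^{-m-1}\sqrt{hn}=2^{-m}n\sqrt m.\tag{5}$$

Let $Y_0$ be the matrix of the values $t_0$. Split the columns of $S-Y_0U$ into three blocks.

- The block of all the $s_b$ has independent uniform entries.
- So does the block of all the $s_b'$, because each is a fresh uniform sign times a sign determined by earlier draws.
- Conditionally on $Y_0$, the full-scale block satisfies Lemma 1(b).

Since $3e^{-h}<1$, there is an outcome in which all three blocks have norm at most $10\sqrt h$. Fix it. Then $\|S-Y_0U\|\le10\sqrt{3h}\le18\sqrt h$.

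Finally, put $f=z-AUz=(I-AU)(z-Ay)$. By (3), $Uf=0$ and $\|f\|\le3\|z-Ay\|$. It follows that
$$\|Tf\|=\tfrac12\|Bf+(S-Y_0U)f\|\le14\sqrt h\,\|f\|\le42\sqrt h\,\|z-Ay\|.$$
The identity $Tz-XUz=(TA-X)Uz+Tf$ and (5) finish the proof. ∎

We state the main theorem for a class that also covers the corollaries. Write $\Phi_i(y)=W^{(i)}\sigma(y)$. For $\mu\ge1$, let $\mathcal F_\mu$ consist of the targets of input dimension $d$, width $n$ and depth $\ell$ such that:

1. $\|W^{(1)}\|\le1$;
2. $\Phi_j\circ\cdots\circ\Phi_i$ is 2-Lipschitz whenever $2\le i\le j\le\ell$;
3. $\|W^{(i)}\|_{\max}\le\mu/\sqrt n$ for $i\ge2$.

Flat targets belong to $\mathcal F_1$, and normalized targets belong to $\mathcal F_{\sqrt n}$. Condition 2 implies $\|W^{(i)}\|\le2$, since $\sigma$ is the identity on the positive orthant.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d,n,\ell,r\ge1$ be integers, $\mu\ge1$ and $\varepsilon,\delta\in(0,1)$. Put $N=\max\{n,d\}$ and $D=\ell+r$. Consider a random binary network with $d$ inputs, $n$ outputs, depth $D$ and hidden widths*
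$$k\ge C\Big(\sqrt N\Big(\frac\mu\varepsilon\Big)^{1/r}+\mu^2n+N\log\frac{\mu ND}{\varepsilon\delta}\Big).\tag{6}$$
*There is a gain $\alpha>0$, depending only on these parameters, such that with probability at least $1-\delta$, every $F\in\mathcal F_\mu$ is $\varepsilon$-approximated by a ticket with gain $\alpha$.*

*Proof.* Round $N$ up to a power of two, which only affects $C$. Append inputs that are identically zero, with independent random weights, so that there are $N$ inputs.

*Parameters.* Put $\Gamma=\mu ND/(\varepsilon\delta)\ge2$ and
$$m=\lceil C_1(\mu^2+\log\Gamma)\rceil,\qquad\lambda=\frac{m\sqrt n}{2\mu},\qquad\beta=\frac{2^{-m}n\sqrt m}\lambda,\qquad\theta=\frac\varepsilon{250\mu},\qquad\Lambda=\frac{60\sqrt N}\theta.$$
Take the absolute constant $C_1$ large enough that $m\ge(336\mu)^2$, that $6\ell\beta\le\theta/2$, and that (4) is at most $\delta/(2\ell)$.

Let $Q$ be the least power of two with $Q\sqrt N\ge2\Lambda$, so $Q=O(\mu/\varepsilon)$. Apply Lemma 3 with $h=4mn$ and $L=\lceil C_2\log\Gamma\rceil$. Its failure probability is $O(L\Gamma^3e^{-L})$, which is at most $\delta/2$ for a large absolute constant $C_2$.

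By (6), $k\ge\max\{k_0,h\}$. Keep $k_0$ neurons in each of the first $r$ layers and $h$ neurons in each later hidden layer. With probability at least $1-\delta$, every kept neuron of layer $r+1$ has reach $2\Lambda$, and the kept parts of $B^{(r+2)},\dots,B^{(D)}$ are regular. This event does not depend on the target. Assume it holds, fix $F\in\mathcal F_\mu$, and set $\alpha=(\Lambda\lambda^{\ell-1})^{-1}$.

*Masks.* Suppose first that $\ell\ge2$. Round the entries of $\Lambda AW^{(1)}$ independently to adjacent integers, preserving their means. By Lemma 1(a), some outcome $Z$ satisfies
$$\|Z-\Lambda AW^{(1)}\|\le10\sqrt{4mN}.\tag{7}$$
The rows of $Z$ have norm at most $\Lambda+\sqrt N\le2\Lambda$. We may therefore mask layer $r+1$ so that its pre-activation is $Zx$.

For $2\le i<\ell$, mask layer $r+i$ using Lemma 4 with $X=\lambda AW^{(i)}$. Mask the output layer using $X=\lambda W^{(\ell)}$. In both cases, condition 3 gives $\|X\|_{\max}\le m/2$.

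If $\ell=1$, round $\Lambda W^{(1)}$ instead. The error is then at most $10\sqrt N/\Lambda\le\varepsilon$, and the proof is complete. From now on, let $\ell\ge2$.

*Contraction.* Fix $x$ with $\|x\|\le1$. Let $\zeta_i$ be the pre-activation of layer $r+i$ divided by $\Lambda\lambda^{i-1}$, so that $G(x)=\zeta_\ell$. Put $y_1=W^{(1)}x$, and for $i<\ell$ define
$$z_i=\sigma(\zeta_i),\qquad y_{i+1}=W^{(i+1)}Uz_i,\qquad\eta_i=\frac{\|\zeta_i-Ay_i\|}{\sqrt{2m}}.$$
By (7), $\eta_1\le\theta/4$. Since $\sigma$ is 1-Lipschitz, (3) gives
$$\|z_i-A\sigma(y_i)\|\le\sqrt{2m}\,\eta_i,\qquad\|Uz_i-\sigma(y_i)\|\le\eta_i.\tag{8}$$

We have $\zeta_{i+1}=T^{(r+i+1)}z_i/\lambda$ and $42\sqrt h\sqrt{2m}/\lambda=168\sqrt2\,\mu$. Lemma 4 with $z=z_i$ and $y=\sigma(y_i)$ therefore yields
$$\eta_{i+1}\le\beta\|Uz_i\|+\frac{168\mu}{\sqrt m}\,\eta_i\le\beta\|Uz_i\|+\frac{\eta_i}2\qquad(i\le\ell-2),\tag{9}$$
$$\|\zeta_\ell-y_\ell\|\le\beta\|Uz_{\ell-1}\|+238\mu\,\eta_{\ell-1}.\tag{10}$$

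*Accumulated error.* Let $F_i(x)$ be the pre-activation of layer $i$ of the target. Conditions 1 and 2 give $\|F_i(x)\|\le2$. By (8), $\|y_{j+1}-\Phi_{j+1}(y_j)\|\le2\eta_j$. Telescoping with condition 2 gives
$$\|y_i-F_i(x)\|\le4\sum_{j<i}\eta_j.\tag{11}$$

We show by induction on $i<\ell$ that $\sum_{j\le i}\eta_j\le\theta$ and $\|Uz_i\|\le3$. If $\|Uz_j\|\le3$ for all $j<i$, then summing (9) gives
$$\sum_{j\le i}\eta_j\le2\eta_1+6\ell\beta\le\theta.$$
By (8) and (11), it follows that $\|Uz_i\|\le\|y_i\|+\eta_i\le2+5\theta\le3$. This completes the induction.

Finally, (10) and (11) give
$$\|G(x)-F(x)\|\le3\beta+238\mu\theta+4\theta\le250\mu\theta=\varepsilon.\qquad∎$$

## B Extensions to Normalized Targets

*Proof of Corollary 1.* Pad the target so that $n$ is a power of two. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm1/\sqrt n$. For $W=W^{(i)}$ with $i\ge2$, put $R=H\Delta$ and $V=WR^\top$, where $\Delta$ is a diagonal matrix of independent uniform signs.

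Each entry of $V$ is a weighted sum of signs with variance at most $1/n$. By Hoeffding's inequality and a union bound, some $\Delta$ gives $\|V\|_{\max}\le\sqrt{2\log(4n^2)/n}$. Now
$$Wz=\begin{bmatrix}V&-V\end{bmatrix}\sigma\Big(\begin{bmatrix}R\\-R\end{bmatrix}z\Big).$$
Making this substitution for every $i\ge2$ writes $F$ as a network of depth $2\ell-1$ and width $2n$.

Each new layer is $\sqrt2$-Lipschitz, and the two layers replacing $\Phi_i$ compose to the 1-Lipschitz map $\Phi_i$. A run of consecutive layers has at most one unpaired layer at each end, so it is 2-Lipschitz. The new network thus belongs to $\mathcal F_\mu$ with $\mu=2\sqrt{\log(4n^2)}$. Theorem 3 gives the result. ∎

*Proof of Corollary 2.* We use two cited facts.

- A continuous piecewise linear function on $\mathbb R^d$ with finitely many pieces is a maximum of minima of its linear pieces (Ovchinnikov, 2002).
- Every function computed by a ReLU network is computed exactly by a ReLU network with two hidden layers, with biases allowed (Brunck et al., 2026).

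The pieces of $F$ are among the $p=2^{n(\ell-1)}$ linear forms given by its activation patterns, and each form has norm at most 1. Hence $F(x)=\varphi(Px)$, where $\|P\|\le\sqrt p$ and $\varphi:\mathbb R^p\to\mathbb R$ is a maximum of minima of coordinates.

There are finitely many such $\varphi$. Each is computed by a ReLU network, and so by one with two hidden layers. Its biases can be removed because $\varphi(y)=\lim_{t\to\infty}\varphi(ty)/t$. Consequently $F=cF'$, where $F'$ is a normalized target of depth 3 and width $n'$, and $c\ge1$ and $n'$ depend only on $n$ and $\ell$. Apply Theorem 3 with $\mu=\sqrt{n'}$, $r=D-3$ and accuracy $\varepsilon/c$, and multiply the gain by $c$. ∎

## C Lower Bounds on the Width

Throughout this section, $o=(1,\dots,1)^\top/\sqrt n$.

*Proof of Theorem 2(a).* Let $H$ be the $n\times n$ Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is symmetric, has entries $\pm1/\sqrt n$, and satisfies $H^2=I$ and $Ho=o$. Consider the flat target
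$$W^{(1)}=\begin{bmatrix}\tfrac12I_n&2\varepsilon o\end{bmatrix},\qquad W^{(i)}=H\quad(i\ge2),$$
and suppose that $G$ $\varepsilon$-approximates it.

*The gain is small.* We have $F(e_{n+1})=2\varepsilon o$, so some coordinate of $G(e_{n+1})$ lies in $[\varepsilon/\sqrt n,3\varepsilon/\sqrt n]$. This coordinate is a nonzero integer multiple of $\alpha$. Hence
$$|\alpha|\le3\varepsilon/\sqrt n.\tag{12}$$

*A map close to the identity.* Let $\mathcal K$ be the polytope of all $u\in\mathbb R^n$ with $\|u\|_\infty\le1/(2\sqrt n)$ and $\|Hu\|_\infty\le1/(2\sqrt n)$. For $u\in\mathcal K$, the vector $x=o/2+u$ has norm at most 1, and both $x$ and $Hx$ are nonnegative. Thus $F(x,0)=\frac12H^{\ell-1}x$. The map $\psi(u)=2H^{\ell-1}G(o/2+u,0)-o/2$ therefore satisfies
$$\|\psi(u)-u\|\le2\varepsilon\qquad(u\in\mathcal K).\tag{13}$$

*The bound $k\ge n/2$.* Suppose $k<n$. The first $n$ columns of $T^{(1)}$ have a kernel of dimension at least $n-k$. Let $u$ be a vertex of the intersection of this kernel with $\mathcal K$. At least $n-k$ coordinates of $(u,Hu)$ have magnitude $1/(2\sqrt n)$, so $2\|u\|^2\ge(n-k)/(4n)$. On the other hand, $\psi(u)=\psi(-u)$, so (13) gives $\|u\|\le2\varepsilon\le1/4$. Hence $k\ge n/2$.

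If $\varepsilon\ge1/(8\sqrt n)$, this already implies $k\ge\sqrt n/(16\varepsilon)$, which suffices. Assume from now on that $\varepsilon<1/(8\sqrt n)$.

*Volume growth.* By (13), $u-\psi(u)\in\frac12\mathcal K$ for all $u\in\mathcal K$. For each $y\in\frac12\mathcal K$, the continuous map $u\mapsto y+u-\psi(u)$ therefore sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, so $\psi(\mathcal K)\supseteq\frac12\mathcal K$.

Comparing volumes, one of the finitely many affine pieces of $\psi$ has determinant of magnitude at least $2^{-n}$. Its linear part is $2\alpha H^{\ell-1}\Pi$, where $\Pi$ is a product of $D$ matrices over $\{-1,0,1\}$. After padding with zeros, their sizes are $n\times k$, then $k\times k$ repeated $D-2$ times, and then $k\times n$.

A matrix $T$ multiplies $n$-dimensional volumes by at most the product of its $n$ largest singular values. By the AM–GM inequality, this product is at most $(\|T\|_F/\sqrt n)^n$. Together with (12), this gives
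$$\frac14\le|\alpha|\,|\det\Pi|^{1/n}\le\frac{3\varepsilon}{\sqrt n}\cdot k\Big(\frac k{\sqrt n}\Big)^{D-2}=3\varepsilon\Big(\frac k{\sqrt n}\Big)^{D-1}.$$
Hence $k\ge\sqrt n\,\varepsilon^{-1/(D-1)}/12$. ∎

*Proof of Theorem 2(b).* Put $\tau=k^{-(D-2)}$ and $x(t)=e_1+te_2$ for $0\le t\le\tau$. We show by induction that every pre-activation in hidden layer $i$ has the form $b+ct$ on this segment, with $b,c\in\mathbb Z$ and $|c|\le k^{i-1}$. This is clear for $i=1$. Since $i\le D-1$, such a function has either $b=0$ or $|b|\ge1\ge|ct|$, so it does not change sign. The ReLU therefore leaves it unchanged or replaces it by zero. The next layer adds at most $k$ such functions with signs, which completes the induction. In particular, $G(x(t))$ is affine in $t$ for every admissible $G$.

Let $w=(e_2-\frac\tau2e_1)/\sqrt2$. Take $W^{(1)}=ow^\top$, $W^{(\ell)}=o^\top$, and all intermediate matrices equal to $oo^\top$. This flat target computes $F(x)=\sigma(\langle w,x\rangle)$, and
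$$F(x(0))-2F(x(\tau/2))+F(x(\tau))=\frac\tau{2\sqrt2}.$$
The same second difference vanishes for $G$. Since $\|x(t)\|\le\sqrt2$, homogeneity bounds the error at each of the three points by $\sqrt2\,\varepsilon$. Hence $\tau/(2\sqrt2)\le4\sqrt2\,\varepsilon$, that is, $\tau\le16\varepsilon$. ∎

## D Related Work

### D.1 Pruning

**Two Layers per Target Layer.** Malach et al. (2020) gave the first existence proof for untrained tickets, using the identity $t=\sigma(t)-\sigma(-t)$ on which we also rely. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on $1/\varepsilon$ logarithmic. The latter work formulates the choice of a mask as a random subset sum problem.

**One Layer per Target Layer.** Burkholz (2022) reached depth $\ell+1$ by keeping several approximate copies of every target neuron, and we take this idea from her work. In that setting, the continuous weights supply the precision. With signs, the precision must be stored in the ratios between the copies, and Lemma 4 is what keeps those ratios accurate.

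### D.2 Binarization

**Random Discrete Weights.** The closest results are those of Diffenderfer & Kailkhura (2021) and Sreenivasan et al. (2022), shown in Table 1. Copies scaled by powers of two and a single output gain both appear in the latter paper. Kumar & Natale (2026) treat random weights on a grid whose spacing shrinks with $\varepsilon$, and they note that Burkholz's construction can be quantized in the same way.

**Chosen Discrete Weights.** Güntürk & Li (2021) approximate smooth functions by one-bit networks. Ou et al. (2024) trade weight precision for a multiplicative increase in depth. They also derive lower bounds from the limited numerical precision of quantized networks, a principle that underlies (12) and Theorem 2(b).

### D.3 Other Related Directions

Lemma 2 combines two classical ideas. Representing every vector in a ball with bounded coefficients in a random frame is a Kashin-type representation (Lyubarskii & Vershynin, 2010). Rounding a solution with few fractional coordinates is standard in discrepancy theory (Beck & Fiala, 1981). The flattening step in Corollary 1 is the randomized Hadamard transform of Ailon & Chazelle (2006).
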